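# On the Limits of Regularization in Adversarial Training: An Equivalence with Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training tends to overfit, and the usual remedy is a regularizer adapted to the geometry of the problem. We ask whether such a regularizer exists whenever the problem is learnable. We study predictors that are linear in a feature map, trained with a convex margin loss against an arbitrary threat model. We first show that every convex regularizer needs a number of samples polynomial in the Littlestone dimension of the class, the quantity that governs *online* learning. A weaker bound holds for non-convex regularizers. Combined with a converse, this gives a characterization: regularization yields dimension-free guarantees if and only if online learning does. Finally, we exhibit a geometry in which averaging adversarially trained predictors succeeds at a dimension-free rate, while the best convex regularizer needs $(\log d)^{\Theta(1)}$ samples. The same conclusions hold in stochastic convex optimization.

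## 1 Introduction

Robust empirical risk minimization (RERM), or adversarial training, fits a predictor to the worst perturbation of each training example. For a linear predictor attacked within a fixed norm ball, the attack shifts all margins by the same amount. Constraining the dual norm of the weights then makes robustness statistically cheap (Yin et al., 2019; Awasthi et al., 2020).

A non-linear feature map removes this structure, because every example acquires its own perturbation set in feature space. With general perturbation sets, RERM can fail even on classes of VC dimension one (Montasser et al., 2019). Two remedies are known. One can aggregate many adversarially trained predictors (Montasser, 2026). Alternatively, for convex problems in Hilbert space, one can train once with a strongly convex regularizer (Shalev-Shwartz et al., 2010).

It is natural to expect the second remedy to be as general as the first, provided that the regularizer is chosen well. In online convex optimization this is true: mirror descent with a suitable regularizer is nearly optimal in every geometry (Srebro et al., 2011). To our knowledge, the statistical question has remained open:

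> *If a geometry is learnable from i.i.d. data, is it learnable by regularized empirical risk minimization?*

We answer it in the negative and identify the geometries in which regularization works. Our **main contributions** are as follows.

1. We prove a lower bound against all regularizers. If the class has Littlestone dimension $T$ at a constant margin, every convex regularizer needs $\widetilde\Omega(T^{1/12})$ samples. Every regularizer that is non-decreasing along rays needs $\Omega(\log T/\log\log T)$ samples.
2. We deduce that a family of geometries admits dimension-free regularized adversarial training exactly when it admits dimension-free online learning.
3. We separate regularization from aggregation in a concrete geometry. The separation holds for one fixed feature map and an ordinary bounded attack, both of which are known when the regularizer is designed.

### Further related work

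**Robust learnability:** VC classes are robustly learnable at their non-robust rates by improper algorithms (Montasser, 2026; Hanneke and Shaeiri, 2026). Our lower bound allows weights outside the comparator class. It restricts only the form of the algorithm.

**Lower bounds in convex learning:** Unregularized ERM can fail in Euclidean space (Shalev-Shwartz et al., 2010; Feldman, 2016; Burla and Livni, 2026), and so can gradient descent (Amir et al., 2021; Schliserman et al., 2025). We borrow two devices from this literature: exponentially many nearly orthogonal directions, and a component of the predictor that records the sample. Tikhonov regularization solves all of those instances. In ours, the directions must be cheap for an arbitrary regularizer.

**Regularizers and online complexity:** The passage from martingale inequalities to uniformly convex functions is due to Pisier (1975), and was brought to learning by Sridharan and Tewari (2010) and Srebro et al. (2011). Our upper bound is a variant of that argument; the new direction is necessity. Asilis et al. (2024) show that global regularizers do not suffice for multiclass classification, and Alon et al. (2019) show that private learning requires finite Littlestone dimension.

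## 2 Setting Specification

A *geometry* consists of a norm $\|\cdot\|$ on $\mathbb R^d$, with unit ball $\mathcal X$ and dual norm $\|\cdot\|_\star$, and a compact, convex, symmetric comparator class $\mathcal W\subseteq\{w:\|w\|_\star\le1\}$.

An example is a pair $\xi=(U,y)$. Here $y\in\{\pm1\}$ is the label, and the non-empty compact set $U\subseteq\mathcal X$ contains the feature vectors that the attacker can produce. For a feature map $\varphi$ and an input $t$, a typical choice is $U=\{\varphi(t+\delta):|\delta|\le1\}$. The *robust margin*, *robust error* and *robust risk* are
$$
m(w;\xi)=\min_{x\in U}y\langle w,x\rangle,\qquad E_{\rm rob}(w)=\mathbb P\big(m(w;\xi)\le0\big),\qquad L(w)=\mathbb E\,g\big(m(w;\xi)\big).
$$

**Assumption 2.1 (Loss).** The loss $g:\mathbb R\to[0,\infty)$ is convex and non-increasing, tends to $0$ at $+\infty$, and satisfies $g(0)=1$ and $g(t)\ge1-t$.

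The last two conditions are normalizations, obtained by rescaling $g$ and its argument. The hinge, logistic and exponential losses are all covered. Given a radius $B$, we write $G$ for the Lipschitz constant of $g$ on $[-B,B]$.

### 2.1 Regularized Adversarial Training

Given $n$ i.i.d. examples, the learner returns
$$
\hat w\in\operatorname*{arg\,min}_{w\in\mathbb R^d}\ \sum_{i=1}^n g\big(m(w;\xi_i)\big)+r(w).\tag{1}
$$
Our results hold for every measurable rule that returns a minimizer whenever one exists.

**Assumption 2.2 (Regularizer).** The function $r:\mathbb R^d\to[0,\infty]$ is lower semicontinuous, with $r(0)=0$ and $r(\alpha w)\le r(w)$ for all $\alpha\in[0,1]$.

The regularization strength is absorbed into $r$, which may depend on $n$, the loss, the geometry and the margin. Up to an additive constant, the assumption covers every closed convex penalty or constraint that is minimized at the origin. It also covers non-convex penalties such as $\ell_0$ and SCAD. The worst-case excess risk at radius $B$ is
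$$
\mathcal E_n(r,B)=\sup_{\mathcal D}\Big(\mathbb E\,L(\hat w)-\min_{w\in B\mathcal W}L(w)\Big),
$$
where $\mathcal D$ ranges over all distributions of examples.

### 2.2 Online Complexity

A *tree* of depth $T$ assigns a vector $x_t(\sigma)\in\mathcal X$ to every $t\le T$ and $\sigma\in\{\pm1\}^T$, depending only on $\sigma_1,\dots,\sigma_{t-1}$. The *Littlestone dimension* $\operatorname{Ldim}(\gamma)$ is the largest depth of a tree in which every path $\sigma$ has a vector $w_\sigma\in\mathcal W$ with
$$
\sigma_t\langle w_\sigma,x_t(\sigma)\rangle\ge\gamma\qquad\text{for all }t.
$$
It equals the optimal deterministic mistake bound for online classification at margin $\gamma$ (Littlestone, 1988; Alon et al., 2021). The *sequential Rademacher complexity* is
$$
\rho_n=\sup_{\text{trees of depth }n}\ \frac1n\,\mathbb E_\sigma\max_{w\in\mathcal W}\sum_{t=1}^n\sigma_t\langle w,x_t(\sigma)\rangle .
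$$

## 3 A Lower Bound for Every Regularizer

Our main result states that a deep tree can be turned into an i.i.d. problem on which regularized training fails.

**Theorem 3.1 (Failure of regularization).** *There is a universal constant $C$ with the following property. Let $\gamma\in(0,1]$ and $n\ge\max(4,1/\gamma)$, and let $r_1,\dots,r_J$ be convex regularizers. Suppose that*
$$
\operatorname{Ldim}(\gamma)\ge C\,J\,n^{12}\log(nJ).\tag{2}
$$
*Then there is a distribution of examples such that:*

1. *Some $w_\star\in\mathcal W$ has robust margin at least $\gamma/8$ with probability $1-1/n$.*
2. *With probability at least $1/6$ over the sample, every minimizer $\hat w$ of (1), for each of $r_1,\dots,r_J$, has $L(\hat w)\ge1/2$.*
3. *On the same event, any such minimizer with robust margin above $1/2$ on at least one training example has $E_{\rm rob}(\hat w)\ge1-1/n$.*

*The same conclusions hold without convexity if $n^{12}$ is replaced by $n^{6n+3}$ in (2).*

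**Remark 1.** By item 1, $L(Bw_\star)\le g(B\gamma/8)+g(-B)/n$. This is arbitrarily small when $B$ and then $n$ are large, whereas $\mathbb E L(\hat w)\ge1/12$.

**Remark 2.** The conclusion concerns every minimizer of every regularizer in the list. Tie-breaking does not help, and neither does an oracle that selects among the $J$ candidates after seeing the data.

The proof is in Appendix A. Along a random path of the tree, the optimal regularized cost of fitting the path is non-decreasing and bounded. It therefore stalls at some node. Independent continuations from this node give exponentially many nearly optimal predictors, and martingale concentration shows that each is detected by its own linear functional. We assign one of these predictors to every possible training set. The threat model then rewards the learner slightly for using the predictor assigned to its sample, and lets every unseen example attack that predictor.

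## 4 When Does a Good Regularizer Exist?

In the other direction, online complexity always supplies a regularizer.

**Theorem 4.1 (A regularizer attaining the online rate).** *For every geometry, $n$ and $B$, there is a convex regularizer $r$ with $\mathcal E_n(r,B)\le6GB\rho_n$.*

To compare this with Theorem 3.1, we bound $\rho_n$ by the Littlestone dimension.

**Proposition 4.2.** *Let $\alpha\in(0,1]$ and $F=3\operatorname{Ldim}(\alpha^2/4)+5\log_2(2/\alpha)$. Then*
$$
\rho_n\le2\alpha+\sqrt{\frac{2F\log(en/\alpha)}{n}} .
$$

Up to a change of margin scale, the sample complexity of the best convex regularizer thus lies between two polynomials in the Littlestone dimension. This gives the following characterization. The proofs for this section are in Appendix B.

**Corollary 4.3 (Regularization is equivalent to online learning).** *Fix a loss and a family of geometries. The following are equivalent.*

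1. *For every $\gamma>0$, $\operatorname{Ldim}(\gamma)$ is bounded over the family.*
2. *For every $B$, $\inf_{r\text{ convex}}\mathcal E_n(r,B)\to0$ as $n\to\infty$, uniformly over the family.*
3. *The same holds with the infimum taken over all regularizers satisfying Assumption 2.2.*

**Remark 3 (Stochastic convex optimization).** The robust hinge loss is convex and $1$-Lipschitz for $\|\cdot\|_\star$, and our upper bounds use only convexity and Lipschitz continuity. Hence Corollary 4.3 and the separation below also hold when examples are arbitrary convex $1$-Lipschitz functions of $w$.

## 5 Separating Regularization from Aggregation

Consider features of bounded total variation and weights of bounded $\ell_1$ norm:
$$
\|x\|=|x_d|+\sum_{j<d}|x_j-x_{j+1}|,\qquad \|w\|_\star=\max_{j\le d}\Big|\sum_{i\le j}w_i\Big|,\qquad \mathcal W=\{w:\|w\|_1\le1\}.\tag{3}
$$

**Theorem 5.1 (A learnable geometry with no good regularizer).** *In the geometry (3), the following hold.*

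1. *Take $\lfloor\sqrt n\rfloor$ disjoint batches of $\lfloor\sqrt n\rfloor$ examples. Minimize the robust empirical risk over $B\mathcal W$ on each batch, and average the results. For every distribution and every $d$, the expected excess risk is at most $12GB\,n^{-1/4}$.*
2. *There is a continuous feature map $\varphi:\mathbb R\to\mathcal X$, depending only on $d$, with the following property under the attack $|\delta|\le1$. Let $r$ be any convex regularizer, and let $n\ge4$ satisfy $Cn^{12}\log n\le\lfloor\log_2d\rfloor$. Then there is a distribution on $\mathbb R\times\{\pm1\}$ for which some $w_\star\in\mathcal W$ has robust margin at least $1/24$ with probability $1-1/n$, while $L(\hat w)\ge1/2$ with probability at least $1/6$.*

The proof is in Appendix C. Since $\|x\|_\infty\le\|x\|$, the maximal inequality for sub-Gaussian variables gives $\rho_n\le\sqrt{2\log(2d)/n}$ in this geometry. By Theorem 4.1, at a large fixed radius and a small fixed accuracy, the best convex regularizer therefore needs $(\log d)^{\Theta(1)}$ samples. Averaging needs $O(1)$.

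## 6 Conclusion

We showed that regularized adversarial training has dimension-free guarantees against arbitrary threat models exactly in the geometries that are learnable online. Aggregation succeeds in some geometries where no regularizer does.

Several questions remain. We did not optimize the exponent $12$, and we do not know whether a polynomial lower bound holds for non-convex regularizers. Our hard distribution contains an outlier of mass $1/n$, so the exactly separable case is not covered. Neither is tuning the regularizer over a continuum of candidates.

## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
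- J. Asilis, S. Devic, S. Dughmi, V. Sharan, S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.
- P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.
- O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization. Preprint, 2026.
- D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
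- O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.
- G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Relat. Fields*, 2015.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. *ALT*, 2025.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NeurIPS*, 2011.
- K. Sridharan, A. Tewari. Convex games in Banach spaces. *COLT*, 2010.
- M. Vilucchio, N. Tsilivis, B. Loureiro, J. Kempe. On the geometry of regularization in adversarial training. arXiv:2410.16073, 2024.
- H. Xu, C. Caramanis, S. Mannor. Robustness and regularization of support vector machines. *JMLR*, 2009.
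- D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

# Appendix

## A Proof of the Lower Bound

### A.1 Notation and Preliminaries

Let $k=n-1\ge3$ and $N=k^2$. Let $\mathcal S$ be the family of $k$-element subsets of $[N]$, and let $K=|\mathcal S|\le k^{2k}$. Set
$$
\theta=\begin{cases}1/k^2&\text{in the convex case},\\ 1/(kK)&\text{in the non-convex case},\end{cases}\qquad \zeta=\frac{\theta}{8k},\qquad\eta=\frac{\theta}{64k}.
$$
Since $-1\in\partial g(0)$, the loss is $1$-Lipschitz on $[0,\infty)$ and has slope at most $-1$ on $(-\infty,0)$.

Our distribution will contain the outlier $(\mathcal X,+1)$. By the standard reduction of a norm-ball attack to a dual-norm term (Xu et al., 2009; Vilucchio et al., 2024), its robust margin is $-\|w\|_\star$. For each regularizer $r$ in the list, we absorb its loss into the penalty
$$
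Q(w)=\frac{g(-\|w\|_\star)-1+r(w)}{k}.
$$
Then $Q(0)=0$, and $Q$ is convex if $r$ is. Moreover,
$$
Q(w)-Q(\alpha w)\ge\frac{(1-\alpha)\|w\|_\star}{k}\qquad\text{for all }\alpha\in[0,1].\tag{4}
$$
For a finite non-empty set $Z\subseteq\mathcal X$, define
$$
m_Z(w)=\min_{z\in Z}\langle w,z\rangle,\qquad V(Z)=\min_w\big[g(m_Z(w))+Q(w)\big].
$$
The minimum exists because $Q$ is lower semicontinuous and $Q(w)\ge\|w\|_\star/k$. Comparing with $w=0$ shows that $V(Z)\in[0,1]$, and that every minimizer has $\|w\|_\star\le k$ and $m_Z(w)\ge0$. The value $V(Z)$ is non-decreasing in $Z$. We suppress the dependence of $Q$ and $V$ on $r$.

The first lemma says that a nearly optimal predictor has almost no margin to spare.

**Lemma A.1.** *Let $\kappa\ge0$. If $g(s)+Q(w)\le V(Z)+\kappa$, then $m_Z(w)-s\le k\kappa$.*

*Proof.* Write $m=m_Z(w)$, so that $m\le\|w\|_\star$. We may assume $s<m$.

If $s\ge0$, put $\alpha=s/m$. Then $m_Z(\alpha w)=s$, and (4) gives
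$$
V(Z)\le g(s)+Q(\alpha w)\le V(Z)+\kappa-\frac{(1-\alpha)\|w\|_\star}{k}.
$$
The claim follows because $(1-\alpha)\|w\|_\star\ge m-s$.

If $s<0$, then $1-s+\|w\|_\star/k\le g(s)+Q(w)\le1+\kappa$. Hence $m-s\le k(\|w\|_\star/k-s)\le k\kappa$. ∎

### A.2 A Node Where the Cost Stalls

Let $\mathcal I$ be the disjoint union of $[N]$ and $\mathcal S$, so that $|\mathcal I|\le2k^{2k}$.

**Lemma A.2.** *Under the hypothesis of Theorem 3.1, there are a finite non-empty set $Z\subseteq\mathcal X/6$, vectors $u_a\in\mathcal X/6$ for $a\in\mathcal I$, and $w_\star\in\mathcal W$, such that*
$$
m_Z(w_\star)\ge\gamma/6,\qquad|\langle w_\star,u_a\rangle|\le\eta\quad\text{for all }a.\tag{5}
$$
*Moreover, for each regularizer in the list there are vectors $f_a$ and numbers $\mu_a\ge0$ with*
$$
g(\mu_a)+Q(f_a)\le V(Z)+\zeta,\qquad m_Z(f_a)\ge\mu_a,\qquad\langle f_a,u_a\rangle\ge\mu_a,\tag{6}
$$
*and $|\langle f_a,u_b\rangle|\le\eta$ for all $a\ne b$.*

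*Proof.* Put
$$
A=\lceil2J/\zeta\rceil,\qquad D=\big\lceil2k^2\eta^{-2}\log(64Jk^{4k})\big\rceil .
$$
Then $(A+1)D=O\big(Jk^5\theta^{-3}(k\log k+\log J)\big)$. For either value of $\theta$, the hypothesis therefore provides a tree of depth $(A+1)D$ in which every path is realized with margin $\gamma$.

Draw a uniformly random path $\sigma$ and form the block averages
$$
z_j=\frac1{6D}\sum_{t=(j-1)D+1}^{jD}\sigma_tx_t(\sigma),\qquad Z_j=\{z_1,\dots,z_j\}.
$$
Let $\Delta_j$ be the sum of $V(Z_{j+1})-V(Z_j)$ over the $J$ regularizers. All increments are non-negative, and $\sum_{j=1}^A\Delta_j\le J$. Hence there are an index $j\in[A]$ and a prefix $(\sigma_1,\dots,\sigma_{jD})$ with
$$
\mathbb E[\Delta_j\mid\text{prefix}]\le J/A\le\zeta/2 .
$$
Fix this prefix and set $Z=Z_j$. Let $w_\star$ realize any path extending the prefix, so that $m_Z(w_\star)\ge\gamma/6$.

By Markov's inequality, the event $\{\Delta_j\le\zeta\}$ has conditional probability at least $1/2$. Let $\nu$ be the law of $z_{j+1}$ given the prefix and this event. For any fixed $w$ with $\|w\|_\star\le k$, Azuma's inequality, with a factor $2$ for the conditioning, gives
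$$
\mathbb P_{u\sim\nu}\big(|\langle w,u\rangle|>\eta\big)\le4\exp\Big(-\frac{D\eta^2}{2k^2}\Big)\le\frac1{16Jk^{4k}}.\tag{7}
$$

Draw the vectors $u_a$ independently from $\nu$. For each regularizer, let $f_a$ be a minimizer defining $V(Z\cup\{u_a\})$, chosen as a function of $u_a$ alone. Put $\mu_a=m_{Z\cup\{u_a\}}(f_a)$. Then $\mu_a\ge0$, $\|f_a\|_\star\le k$, and (6) holds.

For $a\ne b$, the vector $f_a$ is independent of $u_b$, so (7) applies to the pair $(f_a,u_b)$. It also applies to $(w_\star,u_b)$. There are at most $J|\mathcal I|^2+|\mathcal I|\le8Jk^{4k}$ such pairs. With probability at least $1/2$, all the remaining inequalities therefore hold. ∎

### A.3 Predictors That Record the Sample

For $i\in[N]$, define
$$
v_i=\begin{cases}u_i&\text{in the convex case},\\[2pt] \frac1K\sum_{S\in\mathcal S:\,i\in S}u_S&\text{in the non-convex case}.\end{cases}
$$
In both cases $\|v_i\|\le1/6$ and $|\langle w_\star,v_i\rangle|\le\eta$. From now on we write $V=V(Z)$.

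**Lemma A.3.** *For each regularizer in the list and each $S\in\mathcal S$, there are a vector $p$ and numbers $s,h,\tau\ge0$ such that*
$$
g(s)+Q(p)\le V+\zeta,\qquad m_Z(p)\ge s,\qquad 2\tau\ge s,\qquad 2h\ge k\theta s,
$$
*and, for all $S'\in\mathcal S$ and $i\in[N]$,*
$$
\big|\langle p,u_{S'}\rangle-\tau\mathbf 1\{S'=S\}\big|\le\eta,\qquad\big|\langle p,v_i\rangle-h\mathbf 1\{i\in S\}\big|\le\eta .
$$

*Proof.* Write $\beta_a=\langle f_a,u_a\rangle\ge\mu_a$.

In the non-convex case, take $p=f_S$, $s=\mu_S$, $\tau=\beta_S$ and $h=\beta_S/K$. Every claim follows directly from Lemma A.2.

In the convex case, consider the $k+1$ indices consisting of the elements of $S$ and the set $S$ itself. If $\mu_a=0$ for one of them, then (6) gives $1\le V+\zeta$, and we take $p=0$ and $s=h=\tau=0$. Otherwise define
$$
\alpha_i=\frac h{\beta_i}\quad(i\in S),\qquad\alpha_S=\frac{kh}{\beta_S},
$$
where $h>0$ is chosen so that these weights sum to one. Set
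$$
p=\sum_a\alpha_af_a,\qquad s=\sum_a\alpha_a\mu_a,\qquad\tau=kh .
$$
The first two claims follow from (6), the convexity of $g$ and $Q$, and the concavity of $m_Z$. The next two follow from $s\le\sum_a\alpha_a\beta_a=2kh$. Finally, $\langle p,u_b\rangle$ differs from $\alpha_b\beta_b$ by at most $\eta$, where $\alpha_b=0$ for unused indices. This gives the last two claims. ∎

### A.4 The Threat Model

Write $\bar v_S=\frac1k\sum_{l\in S}v_l$. For $i\in[N]$, let $U_i$ consist of the following vectors, where $z$ ranges over $Z$ and $S$ over $\mathcal S$:

- (a) the vector $z$;
- (b) the vector $z-4u_S$, whenever $i\notin S$;
- (c) the vector $(1-\theta)z+2\theta u_S+2(v_i-\bar v_S)$, whenever $i\in S$.

Each of these has norm at most $(5+\theta)/6\le1$. The distribution gives mass $1/n$ to the outlier, and is otherwise uniform on $(U_1,+1),\dots,(U_N,+1)$. We write $m_i=m_{U_i}$.

Since $\theta\le k^{-2}\le1/9$ and $k^3\ge6n\ge6/\gamma$, we have $6\eta\le\gamma/64$. By (5),
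$$
m_i(w_\star)\ge(1-\theta)\frac\gamma6-6\eta\ge\Big(\frac4{27}-\frac1{64}\Big)\gamma>\frac\gamma8 .\tag{8}
$$
This proves item 1 of Theorem 3.1.

Call a sample *good* if it contains exactly one outlier and its other $k$ examples are distinct. This event has probability at least
$$
\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac{k(k-1)}{2N}\Big)\ge\frac1{2e}>\frac16 .
$$
On a good sample with index set $S$, subtracting $1$ from the objective in (1) and dividing by $k$ gives
$$
F_S(w)=\frac1k\sum_{i\in S}g(m_i(w))+Q(w).
$$

### A.5 Every Minimizer Fails

**Step 1: the optimal value.** We claim that
$$
\min F_S\le V+\zeta+6\eta.\tag{9}
$$
Take $p,s,h,\tau$ from Lemma A.3 and fix $i\in S$. We bound $\langle p,x\rangle$ for each $x\in U_i$.

- Type (a) gives at least $s$.
- Type (b) involves a set $S'\not\ni i$. Thus $S'\ne S$, and the value is at least $s-4\eta$.
- Type (c) with the set $S$ gives at least $(1-\theta)s+2\theta\tau-6\eta\ge s-6\eta$.
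- Type (c) with a set $S'\ne S$ has $|S\cap S'|\le k-1$. It gives at least $(1-\theta)s+2h/k-6\eta\ge s-6\eta$.

Hence $m_i(p)\ge s-6\eta$ for all $i\in S$. If $s\ge6\eta$, the Lipschitz bound on $g$ gives $F_S(p)\le g(s)+6\eta+Q(p)$. If $s<6\eta$, then $F_S(0)=1\le g(s)+6\eta$. Either way, (9) follows.

**Step 2: near-minimizers correlate with $u_S$.** Let $w$ satisfy
$$
F_S(w)\le\min F_S+\frac{\theta}{32k}.\tag{10}
$$
Put $m=m_Z(w)$ and $\bar s=\frac1k\sum_{i\in S}m_i(w)$. By Jensen's inequality and (9),
$$
g(\bar s)+Q(w)\le V+\zeta+6\eta+\frac\theta{32k}=V+\frac\theta{4k}.
$$
Lemma A.1 then gives $\bar s\ge m-\theta/4$.

Now bound each $m_i(w)$, $i\in S$, by the vectors of type (c) for the set $S$, and average over $i$. The terms $v_i-\bar v_S$ cancel, so
$$
\bar s\le(1-\theta)m+2\theta\langle w,u_S\rangle .
$$
Combining the two bounds on $\bar s$ yields $2\langle w,u_S\rangle\ge m-1/4$.

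**Step 3: unseen examples.** For $j\notin S$, the vectors of types (a) and (b) give
$$
m_j(w)\le\min\{m,\ m-4\langle w,u_S\rangle\}\le\min\{m,\ 1/2-m\}\le1/4.\tag{11}
$$
The outlier has non-positive margin, and the examples indexed by $S$ have total mass $1/n$. Therefore
$$
L(w)\ge g(1/4)\Big(1-\frac1n\Big)\ge\frac9{16},\tag{12}
$$
which proves item 2.

If some training margin exceeds $1/2$, then $m>1/2$, because every $U_i$ contains $Z$. By (11), all margins outside $S$ are then non-positive. This proves item 3. ∎

## B Proofs for the Characterization

### B.1 Proof of Theorem 4.1

Replacing $g$ by $g(B\,\cdot)$, we may assume that $B=1$ and that the losses are convex and $\Lambda$-Lipschitz on $\mathcal W$, with $\Lambda=GB$.

Define
$$
H_0(x)=\max_{w\in\mathcal W}\langle w,x\rangle,\qquad H_{t+1}(x)=\sup_{z\in\mathcal X}\frac{H_t(x+z)+H_t(x-z)}2 .
$$
These functions are convex, even and non-decreasing in $t$. Unrolling the recursion gives $H_n(0)=n\rho_n$. By subadditivity of $H_0$, we have $H_0\le H_t\le H_0+n\rho_n$ for $t\le n$.

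Let $H=\frac1n\sum_{t=0}^{n-1}H_t$. For every $z\in\mathcal X$, telescoping gives
$$
\frac{H(x+z)+H(x-z)}2\le H(x)+\frac{H_n(x)-H_0(x)}n\le H(x)+\rho_n .
$$
Let $\Psi$ be the convex conjugate of $H$. It is infinite outside $\mathcal W$ and takes values in $[-n\rho_n,0]$ on $\mathcal W$. It is even, so it is minimized at $0$.

Lower bound $\Psi(w)$ using the point $x+z$, and $\Psi(w')$ using $x-z$. Taking suprema over $x$ and $z$ gives
$$
\frac{\Psi(w)+\Psi(w')}2\ge\Psi\Big(\frac{w+w'}2\Big)+\frac{\|w-w'\|_\star}2-\rho_n.\tag{13}
$$

Take $r=2\Lambda(\Psi-\Psi(0))$. Let $w$ and $w'$ minimize the objectives $F$ and $F'$ in (1) for two samples that differ in one example. Comparing $w$ with the midpoint and using (13),
$$
F(w')-F(w)\ge2\Lambda\big(\|w-w'\|_\star-2\rho_n\big).
$$
The same bound holds for $F'(w)-F'(w')$. The two left-hand sides sum to at most $2\Lambda\|w-w'\|_\star$, so $\|w-w'\|_\star\le4\rho_n$.

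By the replace-one identity (Bousquet and Elisseeff, 2002), the expected gap between the risk and the empirical risk of $\hat w$ is at most $4\Lambda\rho_n$. Its empirical risk exceeds that of any comparator by at most $\sup_{\mathcal W}r/n\le2\Lambda\rho_n$. Adding the two bounds completes the proof. ∎

### B.2 Proof of Proposition 4.2

Call a tree *shattered with thresholds* if there is a real-valued tree $s_t(\sigma)$ such that every path has a vector $w_\sigma\in\mathcal W$ with
$$
\sigma_t\big(\langle w_\sigma,x_t(\sigma)\rangle-s_t(\sigma)\big)\ge\alpha\qquad\text{for all }t.
$$
We use the following covering theorem of Rakhlin et al. (2015). Suppose that all such trees have depth at most $F$. Then, for any tree of depth $n$, there is a family of at most $(en/\alpha)^F$ trees with values in $[-1,1]$ such that every $w\in\mathcal W$ is approximated within $2\alpha$, along any given path, by a member of the family. The sub-Gaussian maximal inequality then gives the stated bound on $\rho_n$.

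It remains to bound the depth $T\ge1$ of a tree shattered with thresholds. Necessarily $|s_t|\le1$. Choose $\sigma_1$ with $\sigma_1s_1\ge0$ and put $q=\sigma_1x_1$. The $2^{T-1}$ paths beginning with $\sigma_1$ satisfy $\langle w_\sigma,q\rangle\in[\alpha,1]$. By the pigeonhole principle, there is $c\in[\alpha,1]$ such that at least $\alpha^22^{T-1}$ of them satisfy $|\langle w_\sigma,q\rangle-c|\le\alpha^2/2$.

For $t\ge2$, define
$$
x_t'=\frac\alpha2\Big(x_t-\frac{s_t}c\,q\Big)\in\mathcal X .
$$
Each selected path satisfies $\sigma_t\langle w_\sigma,x'_t\rangle\ge\alpha^2/4$. Run an optimal deterministic online classifier down this new tree. On a selected path it makes at most $\ell=\operatorname{Ldim}(\alpha^2/4)$ mistakes, and the positions of the mistakes determine the path. Hence
$$
\alpha^22^{T-1}\le\sum_{i\le\ell}\binom{T-1}{i}\le2^\ell\Big(\frac32\Big)^{T-1}.
$$
This gives $T\le3\ell+5\log_2(2/\alpha)$. ∎

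### B.3 Proof of Corollary 4.3

The implication $1\Rightarrow2$ follows from Theorem 4.1 and Proposition 4.2, by letting $n\to\infty$ and then $\alpha\to0$. The implication $2\Rightarrow3$ is immediate.

Suppose that 1 fails at some $\gamma$. Fix $B$ with $g(B\gamma/8)\le1/48$, and take any $n\ge\max(4,1/\gamma,48g(-B))$. The family contains a geometry that satisfies the non-convex hypothesis of Theorem 3.1 with $J=1$. By Remark 1, every regularizer in that geometry has $\mathcal E_n(r,B)\ge1/12-1/24=1/24$. Thus 3 fails. ∎

## C Proof of the Separation

Let $\chi_j$ be the indicator vector of $\{1,\dots,j\}$. In the geometry (3), $\mathcal X$ is the convex hull of the vectors $\pm\chi_j$, and $\mathcal W$ is the convex hull of the vectors $\pm e_j$. For independent random signs $\varepsilon_i$, and any $x_i\in\mathcal X$ and $w_i\in\mathcal W$,
$$
\mathbb E\Big\|\sum_{i\le b}\varepsilon_ix_i\Big\|_\infty\le2\sqrt b,\qquad\mathbb E\Big\|\sum_{i\le b}\varepsilon_iw_i\Big\|_\star\le2\sqrt b.\tag{14}
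$$
Indeed, by convexity it suffices to consider extreme points. After sorting them by index, each norm is at most the maximum absolute value of a simple random walk of length $b$, and Doob's inequality applies.

**Item 1.** The use of aggregation follows Montasser (2026), and the linearization at a fixed point is similar to that of Carmon et al. (2024).

Let $b=\lfloor\sqrt n\rfloor$. Let $\hat L$ and $\hat w$ be the empirical risk and the minimizer for one batch, and put $\bar w=\mathbb E\hat w$. For each example choose a subgradient of its loss at $\bar w$, of norm at most $G$, and let $\bar a$ be their average. Convexity gives $\hat L(\hat w)\ge\hat L(\bar w)+\langle\bar a,\hat w-\bar w\rangle$. Taking expectations, and then using symmetrization and (14),
$$
\min_{B\mathcal W}L\ \ge\ \mathbb E\hat L(\hat w)\ \ge\ L(\bar w)+\mathbb E\langle\bar a-\mathbb E\bar a,\hat w\rangle\ \ge\ L(\bar w)-\frac{4GB}{\sqrt b}.
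$$
By symmetrization and (14) again, the average of $b$ independent copies of $\hat w$ is at expected $\|\cdot\|_\star$-distance at most $4B/\sqrt b$ from $\bar w$. Its expected excess risk is therefore at most $8GB/\sqrt b\le12GB\,n^{-1/4}$.

**Item 2.** The vector $\frac23(\chi_j-\frac12\chi_d)$ lies in $\mathcal X$. Its inner product with $e_i$ is $1/3$ for $i\le j$ and $-1/3$ for $i>j$. Binary search thus gives $\operatorname{Ldim}(1/3)\ge\lfloor\log_2d\rfloor$, so Appendix A applies with $\gamma=1/3$ and $J=1$.

Enumerate the finite non-empty sets of rational points of $\mathcal X$ as $P_1,P_2,\dots$. On the interval $[3j-1,3j+1]$, let $\varphi$ follow a polygonal path whose vertex set is $P_j$. Extend $\varphi$ continuously to $\mathbb R$ with values in $\mathcal X$. Under the attack $|\delta|\le1$, the input $3j$ with label $+1$ has robust margin $m_{P_j}(w)$.

The outlier is represented exactly, because $\mathcal X$ has rational vertices. Approximate the points of $U_1,\dots,U_N$ by rational points of $\mathcal X$. On every good sample, the minimizers of both the original and the approximate objective lie in $\{\|w\|_\star\le k\}$. On this compact set, the margins and losses converge uniformly as the approximation is refined. For a fine enough approximation, every new minimizer therefore satisfies (10), and hence (12). The inequality in (8) is strict and $9/16>1/2$, so both conclusions persist for the approximating distribution. ∎
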